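# A SECOND-ORDER CHARACTERIZATION OF QUADRATIC GROWTH FOR AN ELLIPTIC CONTROL PROBLEM WITH OVERLAPPING CONTROL AND CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic boundary control problem with a lower control bound and a mixed control-state constraint is studied. The two active sets may touch or overlap, and the multipliers need not be unique. A second-order condition is given that implies quadratic growth for bounded controls whose states are close to the reference state. Under a linearized Slater condition, it is also necessary. If, in addition, the active sets meet in a regular way and in a null set, the condition is explicit: a Pontryagin inequality holds strictly, and the Hessian of the Lagrangian plus an integral over the junction of the active sets is positive on the critical cone. An example shows that this integral cannot be omitted.

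**Keywords:** Optimal control, elliptic differential equation, no-gap second-order conditions, mixed control-state constraints, strong local minimum

**AMS subject classification:** 49K20, 90C48

## 1. Introduction

We study the minimization of

$$F(y,u)=\int_\Omega f(x,y)\,dx+\int_\Gamma g(x,y,u)\,ds \tag{1.1}$$

over all pairs that satisfy the state equation

$$Ay+y=0\ \text{ in }\Omega,\qquad \partial_{n_A}y=b(x,y,u)\ \text{ on }\Gamma \tag{1.2}$$

and the pointwise constraints

$$0\le u,\qquad c\le u+\gamma y\qquad\text{a.e. on }\Gamma. \tag{1.3}$$

Rösch and Tröltzsch [18, Theorem 2.3] proved $L^2$-quadratic growth in a small $L^\infty$-neighborhood of a stationary control. They require coercivity of the Hessian of the Lagrangian, for one multiplier, on a subspace defined by strongly active sets. They also assume unique solvability of an auxiliary Robin problem, their condition (R). Our aim is a condition that is necessary as well as sufficient.

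For pure control constraints, such conditions are known; see Bonnans [3] and, for strong minima, Bayen, Bonnans, and Silva [2]. A single mixed constraint, possibly two-sided, that can be solved for the control is treated by Kien, Nhu, and Son [12], by Son, Kien, and Rösch [19] and, for parabolic equations, by Khanh [11]. For ordinary differential equations we refer to Milyutin and Osmolovskii [14], Osmolovskii [17], and Bonnans, Dupuis, and Pfeiffer [4, 5]. There, closing the gap relies on linear independence of the control gradients of the active constraints, or on density of special critical directions.

In (1.3) both control gradients equal one, so they are dependent wherever both constraints are active. This is often excluded by assuming that the active sets are separated, as in Alt, Griesse, Metla, and Rösch [1]. We make no such assumption and prove the following.

- Under a linearized Slater condition, quadratic growth is equivalent to a second-order condition, with no hypothesis on the active sets (Theorem 2.4). The condition involves a lower second variation, which is defined by a limit. Sufficiency needs no constraint qualification. The controls range over an $L^\infty$-ball of any prescribed radius, and only the states have to be close.
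- A strict Pontryagin inequality and positivity of the Hessian on the critical cone are sufficient, and the multiplier may depend on the direction (Theorem 2.5(i)). This contains the theorem of [18] and shows that (R) is superfluous there (Corollary 7.1).
- At a regular junction of the active sets, a nonnegative integral may be added to the Hessian. If the junction is a null set and the Slater condition holds, the resulting explicit condition is also necessary (Theorem 2.5(ii)). This holds in every dimension, for Lipschitz domains and measurable coefficients.
- Without this integral, the necessary condition is false (Example 7.3). Hence no positivity condition on the Hessian alone over the critical cone characterizes quadratic growth.

Several ideas come from earlier work. Pontryagin multipliers and the splitting of a perturbation into a small and a large part are used in [2, 4, 5, 14], and diffuse needle variations in [13]. Our lower second variation is modeled on the curvature functional of Christof and Wachsmuth [6]. Curvature terms for nonsmooth state equations appear in Clason, Nhu, and Rösch [7]. The formula closest to our junction integral is the level set integral of Nhu and Sang [15]. In our problem all data are smooth in $(y,u)$, and the integral is caused by the exchange of the active constraint.

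Section 2 states the results and Section 3 collects auxiliary estimates. Sections 4 and 5 prove sufficiency and necessity. Section 6 computes the junction term, and Section 7 contains consequences and the example.

We write $\|\cdot\|_q$ for the norm of $L^q(\Gamma)$, $|E|$ for surface measure, $q'$ for the conjugate exponent, and $t^\pm=\max(\pm t,0)$. Integrals without domain and measure are taken over $\Gamma$ with respect to $ds$. The symbols $b'$, $b''$ denote derivatives with respect to $(y,u)$, and $C$ is a generic constant. Our assumptions are those of [18], with the exponents made precise and without a sign condition on $\gamma$.

**(A1)** The functions $f,g,b$ are measurable in $x$ and of class $C^2$ in $(y,u)$. At $(y,u)=(0,0)$, the functions $f,g$ and their first derivatives are integrable, and $b\in L^p(\Gamma)$ for some $p>N-1$. Moreover, $b_y\le0$.

**(A2)** There are $r,s\in[2,\infty]$ such that the solution of $Az+z=0$, $\partial_{n_A}z=\phi$ obeys $\|z\|_{L^r(\Omega)}+\|z\|_s\le C\|\phi\|_2$. For every $M>0$ there are $C_M$, $a_\Omega\in L^{(r/2)'}(\Omega)$, $1\le a_\Gamma\in L^{(s/2)'}(\Gamma)$ and a continuous increasing function $\omega$ with $\omega(0)=0$ such that, for $|y|,|u|\le M$,

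$$|b'|+|b''|+|g_{uu}|\le C_M,\qquad |f_{yy}|\le a_\Omega,\qquad |g_{yy}|+|g_{yu}|^2\le a_\Gamma .$$

On this range, $b''$, $g_{uu}$, $f_{yy}$, $g_{yy}$, $g_{yu}$ have the moduli of continuity $\omega$, $\omega$, $a_\Omega\omega$, $a_\Gamma\omega$, $a_\Gamma^{1/2}\omega$, respectively.

**(A3)** $c,\gamma\in C(\Gamma)$.

**(A4)** $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$, and $Ay=-\sum D_i(a_{ij}D_jy)$ is uniformly elliptic with $a_{ij}\in L^\infty(\Omega)$.

## 2. First- and second-order optimality conditions

Each $u\in L^\infty(\Gamma)$ has a unique state $y(u)\in Y=H^1(\Omega)\cap C(\bar\Omega)$; see [18, Section 2]. Put $J(u)=F(y(u),u)$. We fix an admissible pair $(\bar y,\bar u)$ and a radius $R>0$. A bar indicates evaluation at $(\bar y,\bar u)$. For $\delta\ge0$ we consider the following property.

**(QG$_\delta$)** There is $\varepsilon>0$ such that $J(u)\ge J(\bar u)+\delta\|u-\bar u\|_2^2$ for all admissible $u$ with $\|u-\bar u\|_\infty<R$ and $\|y(u)-\bar y\|_{C(\bar\Omega)}<\varepsilon$.

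Growth in the sense of [18] means that this holds for some $R$ and some $\delta>0$. If it holds for every $R$, then $\bar u$ is a bounded strong minimizer.

Let $T\phi$ be the solution of $Az+z=0$, $\partial_{n_A}z-\bar b_yz=\phi$, and let $T^*$ be the corresponding operator for $A^*$. Traces are not distinguished in the notation. We set

$$z_h=T(\bar b_uh),\qquad Kh=\gamma z_h,\qquad \ell_1h=h,\qquad \ell_2h=h+Kh,$$

$$\sigma_1=\bar u,\qquad \sigma_2=\bar u+\gamma\bar y-c,\qquad \sigma=\min(\sigma_1,\sigma_2),\qquad d=\sigma_2-\sigma_1=\gamma\bar y-c .$$

If the state is frozen at $\bar y$, then (1.3) reads $u\ge d^-$, and $\sigma=\bar u-d^-$. Throughout we assume:

**(A5)** $\bar g_u\in L^\infty(\Gamma)$, and the problem $A^*p+p=\bar f_y$, $\partial_{n_{A^*}}p-\bar b_yp=\bar g_y$ has a weak solution $p_0\in Y$, with test functions in $Y$.

This is implied by the first-order system (FON) assumed in [18].

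For $\mu=(\mu_1,\mu_2)\in L^\infty(\Gamma)^2$ define the adjoint state $p_\mu=p_0-T^*(\gamma\mu_2)$, the Hamiltonian $H^\mu=g+p_\mu b$, and

$$\Delta H^\mu(w)=H^\mu(\cdot,\bar y,w)-H^\mu(\cdot,\bar y,\bar u).$$

The increment $\Delta b(w)$ is defined in the same way. The derivative of $J$ at $\bar u$ and the Hessian of the Lagrangian are

$$J'h=\int\bar H^0_uh,\qquad Q_\mu(h)=\int_\Omega\bar f_{yy}z_h^2\,dx+\int\big(\bar H^\mu_{yy}z_h^2+2\bar H^\mu_{yu}z_hh+\bar H^\mu_{uu}h^2\big).$$

**DEFINITION 2.1.** The set $\Lambda$ of *Lagrange multipliers* consists of all $\mu\in L^\infty(\Gamma)^2$ with

$$\mu_i\ge0,\qquad \mu_i\sigma_i=0,\qquad \bar H^\mu_u=\mu_1+\mu_2 .$$

For $\alpha\ge0$, the set $\Lambda_\alpha$ consists of those $\mu\in\Lambda$ that satisfy, for almost all $x$, the *Pontryagin inequality*

$$\Delta H^\mu(w)(x)\ge\alpha|w-\bar u(x)|^2\quad\text{for all real } w\ge d^-(x)\text{ with }|w-\bar u(x)|\le R. \tag{2.1}$$

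Membership in $\Lambda$ is the system (FON) of [18]. It implies

$$J'h=\int(\mu_1\ell_1h+\mu_2\ell_2h). \tag{2.2}$$

**DEFINITION 2.2.** The *critical cone* is

$$\mathcal C=\{h\in L^2(\Gamma):\ J'h=0,\ \ \ell_ih\ge0\text{ a.e. on }\{\sigma_i=0\},\ i=1,2\}.$$

By (2.2), $\mu_i\ell_ih=0$ a.e. for $h\in\mathcal C$ and $\mu\in\Lambda$.

**DEFINITION 2.3.** Let $\eta>0$. An *$\eta$-variation* in the direction $h\in L^2(\Gamma)$ is a sequence $(t_k,h_k,e_k)\in(0,\infty)\times L^\infty(\Gamma)^2$ with the following properties:

- $t_k\to0$, $h_k\rightharpoonup h$ in $L^2(\Gamma)$, and $\|t_kh_k\|_\infty\le\eta$;
- $e_k$ converges in $L^1(\Gamma)$, and $\|t_k^2e_k\|_\infty\to0$;
- $\sigma_{1,k}:=\sigma_1+t_k\ell_1h_k\ge0$ and $\sigma_{2,k}:=\sigma_2+t_k\ell_2h_k+t_k^2e_k\ge0$.

For $\mu\in\Lambda$ put

$$V_k(\mu)=Q_\mu(h_k)+\frac2{t_k^2}\int(\mu_1\sigma_{1,k}+\mu_2\sigma_{2,k}).$$

For a nonempty bounded set $\mathcal M\subset\Lambda$, the *lower second variation* is

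$$\Theta_{\mathcal M}(h)=\lim_{\eta\downarrow0}\ \inf\ \liminf_{k\to\infty}\ \sup_{\mu\in\mathcal M}V_k(\mu).$$

The infimum is taken over all $\eta$-variations in the direction $h$, with $\inf\emptyset=+\infty$.

Only the linearized state equation and derivatives at $(\bar y,\bar u)$ enter $\Theta_{\mathcal M}$. Our second-order condition and our constraint qualification are as follows.

**(SSC\*)** $\Lambda_\alpha\ne\emptyset$ for some $\alpha>0$. For each $h\in\mathcal C\setminus\{0\}$ there are $\alpha>0$ and a nonempty bounded set $\mathcal M\subset\Lambda_\alpha$ with $\Theta_{\mathcal M}(h)>0$.

**(S)** There are $h_0\in L^\infty(\Gamma)$ and $\kappa>0$ with $\sigma_i+\ell_ih_0\ge\kappa$ a.e., $i=1,2$.

If $\gamma\ge0$ and $\bar b_u\ge0$, then (S) holds with $h_0=1$.

**THEOREM 2.4.** (Characterization of quadratic growth)

*(i) Condition (SSC\*) implies (QG$_\delta$) for some $\delta>0$.*

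*(ii) Assume (S) and (QG$_\delta$) with $\delta>0$. Then $\Lambda_\delta$ is nonempty and bounded, and $\Theta_{\Lambda_\delta}(h)\ge2\delta\|h\|_2^2$ for all $h\in\mathcal C$.*

*Hence, under (S), condition (SSC\*) is equivalent to quadratic growth.*

To evaluate $\Theta$, we describe the region where both constraints are nearly active.

**(J)** For some $\tau>0$, the set $W=\{\sigma_1+\sigma_2<\tau\}$ has two properties.

(a) On $W$, the functions $\bar g_u$ and $\bar b_u$ agree a.e. with functions in $C(\Gamma)$.

(b) The measures $\nu^\pm_\varepsilon=\varepsilon^{-1}\chi_{W\cap\{0<\pm d<\varepsilon\}}\,ds$ satisfy $\nu_\varepsilon^\pm(B_\rho)\le C\rho^{N-2}$ for all $\varepsilon>0$ and all balls $B_\rho$ of any radius $\rho$. As $\varepsilon\downarrow0$, they converge weakly\* to measures $\nu^\pm$.

Under (J), let $\pi_\mu\in C(\Gamma)$ be the function obtained by inserting the functions from (a) into $\bar g_u+p_\mu\bar b_u$. For $\mu\in\Lambda$ it equals $\mu_1+\mu_2$ a.e. on $W$. The *junction term* is

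$$P_\mu(h)=\int_\Gamma\pi_\mu\,((Kh)^-)^2\,d\nu^++\int_\Gamma\pi_\mu\,((Kh)^+)^2\,d\nu^- . \tag{2.3}$$

Lemma 6.1 shows that it is well defined and continuous on $L^2(\Gamma)$. If (J) is not assumed, we set $P_\mu=0$.

The model case is a transversal junction. Let $\Gamma$ and $d$ be of class $C^1$, let $\bar u,\bar g_u,\bar b_u$ be continuous, and let $\nabla_\Gamma d\neq0$ on $\Sigma=\{\sigma_1=\sigma_2=0\}$. Then (J) holds, $|W\cap\{d=0\}|=0$, and

$$P_\mu(h)=\int_\Sigma\bar H_u^\mu\,\frac{(\gamma z_h)^2}{|\nabla_\Gamma(\gamma\bar y-c)|}\,d\mathcal H^{N-2}; \tag{2.4}$$

see the end of Section 6.

**THEOREM 2.5.** (Explicit conditions)

*(i) Let $\Lambda_\alpha\neq\emptyset$ for some $\alpha>0$. Suppose that for every $h\in\mathcal C\setminus\{0\}$ some $\mu\in\Lambda_0$ satisfies $Q_\mu(h)+P_\mu(h)>0$. Then (QG$_\delta$) holds for some $\delta>0$.*

*(ii) Assume (S), (J), and $|W\cap\{d=0\}|=0$. If (QG$_\delta$) holds with $\delta\ge0$, then $\Lambda_\delta\ne\emptyset$ and*

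$$\sup_{\mu\in\Lambda_\delta}\big(Q_\mu(h)+P_\mu(h)\big)\ge2\delta\|h\|_2^2\qquad\forall h\in\mathcal C. \tag{2.5}$$

*Under these three assumptions, the hypothesis of (i) is therefore equivalent to quadratic growth.*

## 3. Auxiliary results

Let $T_0$ be the solution operator of $Az+z=0$, $\partial_{n_A}z=\phi$. We use two regularity theorems, valid under (A4).

- For Robin problems with a bounded nonnegative boundary coefficient, data in $L^N(\Gamma)$ give Hölder continuous solutions, with the corresponding estimate [16].
- There is $q_0>2$ such that $A+I$ with Neumann conditions is an isomorphism from $W^{1,q}(\Omega)$ onto $W^{1,q'}(\Omega)^*$ for $2\le q\le q_0$ [10].

In (A2) we fix $M$ so large that it bounds all controls with $\|u-\bar u\|_\infty\le R+1$ and their states.

**LEMMA 3.1.** *The following statements hold. Parts (a)–(c) also hold for $T^*$ and $T_0^*$.*

*(a) $|T\phi|\le T_0|\phi|$, and $T:L^N(\Gamma)\to C(\bar\Omega)$ is compact.*

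*(b) $T$ extends to a compact operator in $L^1(\Gamma)$. If $\phi_k,\phi\in L^1(\Gamma)$ and $\phi_k\,ds\to\phi\,ds$ weakly\*, then $T\phi_k\to T\phi$ in $L^1(\Gamma)$.*

*(c) $T_0$ is bounded in $L^1(\Gamma)$ and in $L^\infty(\Gamma)$. Its $N$-th power is bounded from $L^1(\Gamma)$ to $L^\infty(\Gamma)$.*

*(d) If $\phi_k\rightharpoonup0$ in $L^2(\Gamma)$, then $\int_\Omega a_\Omega(T\phi_k)^2dx+\int a_\Gamma(T\phi_k)^2\to0$.*

*(e) $T:L^2(\Gamma)\to W^{1,q}(\Omega)$ is bounded for some $q>2$.*

*(f) For controls $u,u'$ within $L^\infty$-distance $R+1$ of $\bar u$, we have $|y(u)-y(u')|\le CT_0|u-u'|$.*

*Proof.* Part (a) follows from the weak maximum principle and the Hölder estimate.

For (b), write $\|T\phi\|_1=\sup\{\int\phi\,T^*v:\|v\|_\infty\le1\}$. The functions $T^*v$ in this supremum form a relatively compact subset of $C(\Gamma)$, which gives both assertions.

The operator $T_0$ maps $L^N$ to $L^\infty$ and, by duality, $L^1$ to $L^{N'}$. By interpolation, each application lowers the reciprocal exponent by $1/N$. This proves (c).

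In (d), $T\phi_k$ is bounded in $L^r(\Omega)$ and $L^s(\Gamma)$, and tends to zero in $L^2(\Omega)$ and $L^2(\Gamma)$. It remains to approximate the weights by bounded functions.

For (e), note that $L^2(\Gamma)\subset W^{1,q'}(\Omega)^*$ if $q\le2N/(N-1)$, and that $T\phi=T_0(\phi+\bar b_yT\phi)$.

Finally, $y(u)-y(u')$ solves a Robin problem with nonnegative coefficient and data bounded by $C|u-u'|$. The maximum principle gives (f). □

Let $y=y(u)$ and $\tilde y=y-\bar y$. We test the equation of $p_\mu$ with $\tilde y$, and the two state equations with $p_\mu$. For every $\mu\in L^\infty(\Gamma)^2$ this gives

$$J(u)-J(\bar u)=\int\mu_2\gamma\tilde y+\int_\Omega\big(f(y)-\bar f-\bar f_y\tilde y\big)dx+\int\big(H^\mu(y,u)-\bar H^\mu-\bar H^\mu_y\tilde y\big). \tag{3.1}$$

With $K_2(h)=\frac12\gamma T(\bar b_{yy}z_h^2+2\bar b_{yu}z_hh+\bar b_{uu}h^2)$ we also have

$$Q_\mu(h)=Q_0(h)-2\int\mu_2K_2(h). \tag{3.2}$$

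The next lemma expands $J$ along controls that may be far from $\bar u$ on small sets.

**LEMMA 3.2.** *Let $0<t_k\to0$, $\|u_k-\bar u\|_\infty\le R$, and $|E_k|=O(t_k^2)$. Suppose that $h_k=\chi_{\Gamma\setminus E_k}(u_k-\bar u)/t_k$ is bounded in $L^2(\Gamma)$ and that $\|t_kh_k\|_\infty\le\eta+o(1)$. Put $\tilde y_k=y(u_k)-\bar y$.*

*Then $\tilde y_k$ and $t_kKh_k$ tend to zero uniformly, and $(\gamma\tilde y_k-t_kKh_k)/t_k^2$ is relatively compact in $L^1(\Gamma)$. Uniformly for $\mu$ in a bounded subset of $L^\infty(\Gamma)^2$,*

$$J(u_k)-J(\bar u)=\int\mu_2\gamma\tilde y_k+t_k\int\bar H_u^\mu h_k+\frac{t_k^2}2Q_\mu(h_k)+\int_{E_k}\Delta H^\mu(u_k)+t_k^2\varepsilon_k, \tag{3.3}$$

$$\gamma\tilde y_k=t_kKh_k+t_k^2K_2(h_k)+\gamma T\big(\chi_{E_k}\Delta b(u_k)\big)+t_k^2\varepsilon_k', \tag{3.4}$$

*where $|\varepsilon_k|+\|\varepsilon_k'\|_1\le C\omega(\eta)\|h_k\|_2^2+o(1)$. The constant $C$ depends only on the data, the reference pair, $R$, and the bound for $\mu$.*

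*Proof.* The sequences $u_k-\bar u$ and $t_kh_k$ are bounded in $L^\infty$ and of order $t_k$ in $L^2$. Hence they tend to zero in $L^N$. Lemma 3.1 gives the uniform convergence and $\|\tilde y_k\|_2=O(t_k)$.

We have $\tilde y_k=t_kz_{h_k}+t_k^2T\psi_k$, where

$$t_k^2\psi_k=b(y(u_k),u_k)-\bar b-\bar b_y\tilde y_k-t_k\bar b_uh_k .$$

This expression is uniformly bounded. Outside $E_k$ it is $O(\tilde y_k^2+t_k^2h_k^2)$. Thus $\psi_k$ is bounded in $L^1$, and the compactness follows from Lemma 3.1(b).

Moreover, $t_k\psi_k$ is bounded in $L^2$ and tends to zero in $L^1$. So it converges weakly to zero in $L^2$. By Lemma 3.1(d), $\tilde y_k/t_k-z_{h_k}\to0$ in the $L^2$-spaces with the weights $a_\Omega$ and $a_\Gamma$, and $z_{h_k}$ is relatively compact there. In particular,

$$\int_{E_k}a_\Gamma\big(z_{h_k}^2+\tilde y_k^2/t_k^2\big)\to0. \tag{3.5}$$

Now use (3.1). On $E_k$, the last integrand differs from $\Delta H^\mu(u_k)$ by at most $C(a_\Gamma^{1/2}|\tilde y_k|+a_\Gamma\tilde y_k^2)$. By (3.5) and the Cauchy–Schwarz inequality, this contributes $o(t_k^2)$.

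In $\Omega$ and on $\Gamma\setminus E_k$ we apply Taylor's formula of second order. The remainders are bounded by $o(1)a_\Omega\tilde y_k^2$ and by $C(\omega(\eta)+o(1))(a_\Gamma\tilde y_k^2+t_k^2h_k^2)$, respectively. Replacing $\tilde y_k$ by $t_kz_{h_k}$ in the quadratic terms and using (3.5), we obtain (3.3).

Finally, subtract (3.3) with $\mu=0$ from (3.3), and use $H^0-H^\mu=T^*(\gamma\mu_2)\,b$. The supremum over $\|\mu_2\|_\infty\le1$ yields (3.4). □

**LEMMA 3.3.** *Let $\alpha>0$, $\mu\in\Lambda_\alpha$, and $h\in\mathcal C$. If $\eta$ is small enough, then every $\eta$-variation in the direction $h$ satisfies*

$$V_k(\mu)\ge Q_\mu(h)+\alpha\|h_k-h\|_2^2+\frac2{t_k^2}\int(\mu_1d_k^-+\mu_2d_k^+)+o(1), \tag{3.6}$$

*where $d_k=d+t_kKh_k+t_k^2e_k$. In particular, $\Theta_{\{\mu\}}(h)\ge Q_\mu(h)$.*

*Proof.* We drop the index $\mu$ of $H$. Since $\|t_ke_k\|_2^2\le\|t_k^2e_k\|_\infty\|e_k\|_1\to0$, we have $(d_k-d)/t_k\to Kh$ in $L^2$. Also $d_k\to d$ uniformly. Hence

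$$\xi_k:=\chi_{\{\sigma=0\}}\frac{d_k^--d^-}{t_k}\ \longrightarrow\ \xi:=\chi_{\{\sigma=0\}}\big(\chi_{\{d=0\}}(Kh)^--\chi_{\{d<0\}}Kh\big)\quad\text{in }L^2 .$$

Put $w_k=h_k-\xi_k$, $w=h-\xi$, and $m_k=\min(\sigma_{1,k},\sigma_{2,k})\ge0$. Then

$$\sigma_{1,k}=m_k+d_k^-,\qquad \sigma_{2,k}=m_k+d_k^+ .$$

On $\{\sigma=0\}$ we have $\sigma_1=d^-$, so $m_k=t_kw_k$ there. Elsewhere $\bar H_u=0$. Therefore

$$\mu_1\sigma_{1,k}+\mu_2\sigma_{2,k}=t_k\bar H_uw_k+\mu_1d_k^-+\mu_2d_k^+ . \tag{3.7}$$

On $\{\sigma=0\}$, the function $w$ is the minimum of $\ell_ih$ over the active indices $i$. As $h$ is critical, $w=0$ on $\{\bar H_u>0\}$. On this set, $0\le m_k\le2\eta$ for large $k$. For small $\eta$, inequality (2.1) at the point $\bar u+m_k$ and Taylor's formula give there

$$\bar H_{uu}w_k^2+2\bar H_uw_k/t_k\ge\big(2\alpha-C\omega(2\eta)\big)w_k^2\ge\alpha w_k^2 .$$

On $\{\bar H_u=0\}$, inequality (2.1) implies $\bar H_{uu}\ge2\alpha$. Since $w_k\rightharpoonup w$, we conclude that

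$$\int\big(\bar H_{uu}w_k^2+2\bar H_uw_k/t_k\big)\ge\int\bar H_{uu}w^2+\alpha\|w_k-w\|_2^2+o(1).$$

The remaining terms of $Q_\mu(h_k)$ contain $z_{h_k}$ or $\xi_k$ as a factor, so they converge to the corresponding terms for $h$. Together with (3.7), this proves (3.6). □

The next lemma replaces condition (R). Its proof adapts the argument for polyhedric sets intersected with finitely many hyperplanes; see Wachsmuth [20].

**LEMMA 3.4.** *Let $G\subset\Gamma$ be measurable and $D=I+\chi_GK$. Then $D$ is a Fredholm operator in $L^2(\Gamma)$, and $Dh\in L^\infty$ implies $h\in L^\infty$.*

*Let $h\in L^2(\Gamma)$, and let $G_n$ be increasing measurable sets whose union is $\Gamma$. Then, for large $n$, there are $h^n\in L^\infty(\Gamma)$ with $h^n\to h$ in $L^2$ and $Dh^n=\theta^nDh$, where $\theta^n\ge0$ and $\theta^n=0$ outside $G_n$.*

*Proof.* The operator $K$ is compact. Iterating $|h|\le|Dh|+CT_0|h|$ and using Lemma 3.1(c), we get the assertion on boundedness.

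Put $w=Dh$. After replacing $G_n$ by $G_n\cap\{|w|\le n\}$, we may assume that $w$ is bounded on each $G_n$. Let $\Pi$ be the orthogonal projection onto the finite-dimensional space $(\operatorname{ran}D)^\perp$. The elements $\Pi(\theta w)$, where $\theta$ is bounded and vanishes outside some $G_n$, form a linear space. Choose a basis $\Pi(\theta_1w),\dots,\Pi(\theta_lw)$ of it.

Since $\Pi(\chi_{G_n}w)\to\Pi w=0$, we can write $\Pi(\chi_{G_n}w)=\sum_ia_{n,i}\Pi(\theta_iw)$ with $a_{n,i}\to0$. For large $n$, the function $\theta^n=\chi_{G_n}-\sum_ia_{n,i}\theta_i$ is nonnegative and vanishes outside $G_n$. The functions $\theta^nw$ are bounded, lie in $\operatorname{ran}D$, and converge to $w$. The open mapping theorem provides preimages $h^n\to h$. □

## 4. Second-order sufficient optimality condition

We first record a consequence of (2.1). Let $u$ be admissible with $\|u-\bar u\|_\infty\le R$. The function $w=\max(u,d^-)$ is permitted in (2.1), and $0\le w-u\le|\gamma(y(u)-\bar y)|$. Moreover, $H^\mu(x,\bar y,\cdot)$ is Lipschitz on bounded sets, uniformly in $x$. Hence, uniformly for $\mu$ in a bounded subset of $\Lambda_\alpha$,

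$$\Delta H^\mu(u)\ge\alpha|u-\bar u|^2-C\|y(u)-\bar y\|_\infty\quad\text{a.e. on }\Gamma. \tag{4.1}$$

*Proof of Theorem 2.4(i).* Suppose the assertion is false. Then there are admissible controls $u_k$ with $\|u_k-\bar u\|_\infty<R$, with $\tilde y_k=y(u_k)-\bar y\to0$ uniformly, and with

$$J(u_k)-J(\bar u)<t_k^2/k,\qquad t_k:=\|u_k-\bar u\|_2>0. \tag{4.2}$$

Take $\mu\in\Lambda_\alpha$ with $\alpha>0$. By (3.1) and (4.1), $J(u_k)-J(\bar u)\ge\alpha t_k^2+o(1)$. Thus $t_k\to0$. We may assume that $(u_k-\bar u)/t_k\rightharpoonup h$ in $L^2$.

**(i) Construction of a variation.** Fix $\eta>0$ and put $E_k=\{|u_k-\bar u|>\eta\}$, so that $|E_k|\le t_k^2/\eta^2$. Define

$$h_k=\chi_{\Gamma\setminus E_k}\frac{u_k-\bar u}{t_k},\qquad e_k=\frac{\gamma\tilde y_k-t_kKh_k+\chi_{E_k}|\gamma\tilde y_k|}{t_k^2}.$$

Then $h_k\rightharpoonup h$ and $\|h_k\|_2\le1$. The term $\chi_{E_k}|\gamma\tilde y_k|/t_k^2$ tends to zero in $L^1$. By Lemma 3.2, $\|t_k^2e_k\|_\infty\to0$, and a subsequence of $e_k$ converges in $L^1$.

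Outside $E_k$ we have $\sigma_{1,k}=u_k$ and $\sigma_{2,k}=u_k+\gamma y(u_k)-c$. On $E_k$ we have $\sigma_{i,k}\ge\sigma_i$. So the subsequence is an $\eta$-variation in the direction $h$. Note that $h$ does not depend on $\eta$.

**(ii) An upper bound.** Let $\alpha>0$ be arbitrary, and let $\mathcal M\subset\Lambda_\alpha$ be nonempty and bounded. Uniformly for $\mu\in\mathcal M$,

$$\int(\mu_1\sigma_{1,k}+\mu_2\sigma_{2,k})=t_k\int\bar H_u^\mu h_k+\int\mu_2\gamma\tilde y_k+o(t_k^2).$$

By (4.1), also

$$\int_{E_k}\Delta H^\mu(u_k)\ge\alpha t_k^2\big(1-\|h_k\|_2^2\big)+o(t_k^2).$$

We insert both relations into (3.3) and use (4.2). This gives

$$\limsup_{k\to\infty}\Big(\sup_{\mu\in\mathcal M}V_k(\mu)+2\alpha\big(1-\|h_k\|_2^2\big)\Big)\le C\omega(\eta), \tag{4.3}$$

where $C$ does not depend on $\eta$.

**(iii) The contradiction.** From $\sigma_{i,k}\ge0$ and $t_ke_k\to0$ in $L^2$ we get $\ell_ih\ge0$ on $\{\sigma_i=0\}$. By (2.2) and (4.3),

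$$0\le J'h_k+t_k\int\mu_2e_k=\frac1{t_k}\int(\mu_1\sigma_{1,k}+\mu_2\sigma_{2,k})\le Ct_k .$$

Hence $h\in\mathcal C$.

If $h\ne0$, choose $\mathcal M$ as in (SSC\*). Letting $\eta\downarrow0$ in (4.3) gives $\Theta_{\mathcal M}(h)\le0$, a contradiction.

If $h=0$, take $\mathcal M=\{\mu\}$ with $\mu\in\Lambda_\alpha$, $\alpha>0$. For small $\eta$, Lemma 3.3 gives $V_k(\mu)\ge\alpha\|h_k\|_2^2+o(1)$. Then (4.3) implies $\alpha\le C\omega(\eta)$ for all small $\eta$, which is impossible. □

## 5. Second-order necessary optimality condition

In this section (S) is assumed. We measure infeasibility by

$$\operatorname{viol}(u)=\max\big(u^-,\ (u+\gamma y(u)-c)^-\big).$$

The Slater condition is posed in $L^\infty$, but the smoothing property of $T_0$ turns it into an error bound in $L^1$.

**LEMMA 5.1.** *The set $\Lambda$ is bounded in $L^\infty(\Gamma)^2$. Moreover, there is a constant $C$ with the following property. Let $\|u_k-\bar u\|_\infty\le R$, $\|u_k-\bar u\|_1\to0$, and $\|\operatorname{viol}(u_k)\|_\infty\to0$. Then, for large $k$, there are admissible controls $\hat u_k$ with*

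$$\|\hat u_k-u_k\|_\infty\to0,\qquad \|\hat u_k-u_k\|_1\le C\|\operatorname{viol}(u_k)\|_1 .$$

*Proof.* For $\mu\in\Lambda$, (2.2) and (S) give $\kappa\|\mu_1+\mu_2\|_1\le J'h_0$. Also

$$0\le\mu_1+\mu_2=\bar H_u^\mu\le C+CT_0^*(\mu_1+\mu_2).$$

Iterating this inequality $N$ times, we obtain the first claim from Lemma 3.1(c).

For the second claim we omit the index $k$. Put $u^0=u$ and $u^{j+1}=u^j+\operatorname{viol}(u^j)$. Then $u^{j+1}\ge\max(0,c-\gamma y(u^j))$. By Lemma 3.1(f),

$$\operatorname{viol}(u^{j+1})\le\big|\gamma\big(y(u^{j+1})-y(u^j)\big)\big|\le CT_0\operatorname{viol}(u^j).$$

Consequently,

$$\|u^N-u\|_\infty\to0,\qquad \|u^N-u\|_1+\|\operatorname{viol}(u^N)\|_\infty\le C\|\operatorname{viol}(u)\|_1 .$$

Set $\lambda=2\|\operatorname{viol}(u^N)\|_\infty/\kappa$, which tends to zero, and

$$\hat u=u^N+\lambda(\bar u+h_0-u^N).$$

The asserted estimates are clear. If $\lambda=0$, then $\hat u$ is admissible, so let $\lambda>0$. We have $\hat u\ge-\lambda\kappa/2+\lambda\kappa\ge0$.

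The quotient $q=(y(\hat u)-y(u^N))/\lambda$ is uniformly bounded. It satisfies

$$q=T\big(B'(\bar u+h_0-u^N)+(B-\bar b_y)q\big),$$

where $B$ and $B'$ are averages of $b_y$ and $b_u$ along a segment. These averages are bounded and converge in measure to $\bar b_y$ and $\bar b_u$. So $q\to z_{h_0}$ uniformly. Finally,

$$\hat u+\gamma y(\hat u)-c=(1-\lambda)\big(u^N+\gamma y(u^N)-c\big)+\lambda\big(\bar u+h_0+\gamma y(u^N)-c+\gamma q\big).$$

The first term is at least $-\lambda\kappa/2$. By (S), the second is at least $\lambda\kappa/2$ for large $k$. □

**PROPOSITION 5.2.** *Let (QG$_\delta$) hold with $\delta\ge0$. Then $\Lambda_\delta\ne\emptyset$. There is a constant $C^*$ such that every $\eta$-variation with $\eta<R$ satisfies*

$$\liminf_{k\to\infty}\Big(\sup_{\mu\in\Lambda_\delta}V_k(\mu)-\big(2\delta-C^*\omega(\eta)\big)\|h_k\|_2^2\Big)\ge0. \tag{5.1}$$

*Proof.* By (2.2) and (3.2), for $\mu\in\Lambda$,

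$$V_k(\mu)=Q_0(h_k)+2J'h_k/t_k+2\int\mu_2\big(e_k-K_2(h_k)\big). \tag{5.2}$$

It suffices to show that every subsequence has a further subsequence along which (5.1) holds. We may therefore assume that $e_k\to e$ and $K_2(h_k)\to\bar e$ in $L^1$, that $\|h_k\|_2\to n$, and that

$$\tfrac12Q_0(h_k)+J'h_k/t_k-\delta\|h_k\|_2^2\to a\in[-\infty,\infty].$$

We treat the case of finite $a$. It includes the variation $h_k=e_k=0$, for which the argument will show $\Lambda_\delta\neq\emptyset$. Once this is known, $V_k(\mu)\ge Q_\mu(h_k)$ excludes $a=-\infty$, and (5.1) is trivial for $a=+\infty$.

**(i) Needle variations.** Let $\mathcal U$ be the set of all $w\in L^\infty(\Gamma)$ with $w\ge d^-$ and $\|w-\bar u\|_\infty<R$. Fix $v\in L^\infty(\Gamma)$, finitely many $w_j\in\mathcal U$, and weights $\theta_j\ge0$.

Partition $\Gamma$ into finitely many measurable cells of diameter at most $1/k$, on each of which the functions

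$$t_kh_k,\qquad \Delta b(w_j),\qquad \Delta H^0(w_j),\qquad |w_j-\bar u|^2$$

oscillate by at most $1/k$. For large $k$, choose in each cell disjoint subsets of relative measure $\theta_jt_k^2$. Let $E_k^j$ be the union of the $j$-th subsets, and put $E_k=\bigcup_jE_k^j$.

If $\phi$ is one of the last three functions in the list, then

$$t_k^{-2}\chi_{E_k^j}\phi\,ds\to\theta_j\phi\,ds\quad\text{weakly*}. \tag{5.3}$$

Moreover,

$$t_k^{-2}\int_{E_k}|t_kh_k|\le\sum_j\theta_j\big(\|t_kh_k\|_1+|\Gamma|/k\big)\to0 .$$

Define $u_k=w_j$ on $E_k^j$ and $u_k=\bar u+t_kh_k+t_k^2v$ outside $E_k$. By the last estimate, $\tilde h_k=\chi_{\Gamma\setminus E_k}(h_k+t_kv)$ satisfies

$$\tilde h_k-h_k\to0\ \text{ in }L^2,\qquad (\tilde h_k-h_k)/t_k\to v\ \text{ in }L^1 . \tag{5.4}$$

**(ii) The violation of the constraints.** Put

$$\xi=v+Kv+\bar e-e+\sum_j\theta_j\gamma T\Delta b(w_j).$$

We apply (3.4) to $u_k$ and use (5.3), (5.4), and Lemma 3.1(b). Outside $E_k$ we obtain

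$$u_k=\sigma_{1,k}+t_k^2v,\qquad u_k+\gamma y(u_k)-c=\sigma_{2,k}+t_k^2(\xi+\varepsilon_k''),$$

with $\limsup\|\varepsilon_k''\|_1\le C\omega(\eta)n^2$. On $E_k$ we have $\operatorname{viol}(u_k)\le|\gamma(y(u_k)-\bar y)|$, which contributes $o(t_k^2)$ in $L^1$.

The functions $\sigma_{i,k}$ are nonnegative and converge in measure to $\sigma_i$. Dominated convergence gives

$$\limsup_{k\to\infty}\frac{\|\operatorname{viol}(u_k)\|_1}{t_k^2}\le\int_{\{\sigma_1=0\}}v^-+\int_{\{\sigma_2=0\}}\xi^-+C\omega(\eta)n^2 . \tag{5.5}$$

Also $\|\operatorname{viol}(u_k)\|_\infty\to0$, because $y(u_k)-\bar y$, $t_kKh_k$, and $t_k^2e_k$ tend to zero uniformly.

**(iii) Use of the growth condition.** Let $\hat u_k$ be given by Lemma 5.1. For large $k$, (QG$_\delta$) applies to $\hat u_k$. We have

$$\|\hat u_k-u_k\|_2^2\le\|\hat u_k-u_k\|_\infty\|\hat u_k-u_k\|_1=o(t_k^2).$$

Expand $J(\hat u_k)$ by (3.3) with $\mu=0$ and the same sets $E_k$. Compared with $u_k$, the term containing $\bar H_u^0$ changes by at most $C\|\hat u_k-u_k\|_1$. The other explicit terms change by $o(t_k^2)$. Dividing the growth inequality by $t_k^2$ and using (5.3)–(5.5), we find

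$$\begin{aligned}0\le{}&a+C_2\omega(\eta)n^2+J'v+\sum_j\theta_j\int\big(\Delta H^0(w_j)-\delta|w_j-\bar u|^2\big)\\&+C_1\int_{\{\sigma_1=0\}}v^-+C_1\int_{\{\sigma_2=0\}}\xi^- .\end{aligned}$$

The constants $C_1,C_2$ depend neither on the variation nor on $v,w_j,\theta_j$.

**(iv) A minimax argument.** Let $\mathcal B=\{\mu:0\le\mu_i\le C_1\chi_{\{\sigma_i=0\}},\ i=1,2\}$. The last two integrals, with their factor $C_1$, add up to $\max_{\mu\in\mathcal B}\int(-\mu_1v-\mu_2\xi)$. Thus the inequality says that $\max_{\mu\in\mathcal B}\Phi(\mu;v,\theta)\ge0$, where

$$\begin{aligned}\Phi(\mu;v,\theta)={}&a+C_2\omega(\eta)n^2+\int\mu_2(e-\bar e)+\int(\bar H^\mu_u-\mu_1-\mu_2)v\\&+\sum_j\theta_j\int\big(\Delta H^\mu(w_j)-\delta|w_j-\bar u|^2\big).\end{aligned}$$

We regard $\theta$ as a finitely supported nonnegative function on $\mathcal U$. Then $(v,\theta)$ ranges over a convex cone, on which $\Phi$ is affine. The set $\mathcal B$ is convex and weakly\* compact, and $\Phi$ is affine and weakly\* continuous in $\mu$. By the minimax theorem [9], one $\mu\in\mathcal B$ satisfies $\Phi(\mu;v,\theta)\ge0$ for all $(v,\theta)$.

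Scaling $v$ gives $\bar H_u^\mu=\mu_1+\mu_2$, so $\mu\in\Lambda$. Scaling $\theta$ gives

$$\int\big(\Delta H^\mu(w)-\delta|w-\bar u|^2\big)\ge0\qquad\forall w\in\mathcal U.$$

Take $w=\bar u+\chi_G\max(\rho,-\sigma)$ with measurable $G$ and rational $\rho\in(-R,R)$. By continuity in $w$, we obtain (2.1) with $\alpha=\delta$. Hence $\mu\in\Lambda_\delta$. Finally, $\Phi(\mu;0,0)\ge0$ and (5.2) give (5.1) with $C^*=2C_2$. □

*Proof of Theorem 2.4(ii).* By Lemma 5.1 and Proposition 5.2, $\Lambda_\delta$ is bounded and nonempty. If $\eta<R$ and $C^*\omega(\eta)<2\delta$, then (5.1) and weak lower semicontinuity of the norm give

$$\liminf_{k\to\infty}\ \sup_{\mu\in\Lambda_\delta}V_k(\mu)\ge\big(2\delta-C^*\omega(\eta)\big)\|h\|_2^2$$

for every $\eta$-variation in the direction $h$. Now let $\eta\downarrow0$. □

## 6. The junction term

The three lemmas of this section assume (J). The limits $\nu^\pm$ inherit the bound in (J)(b). Let $q>2$ be the exponent of Lemma 3.1(e). We extend the functions $z_h$ to $W^{1,q}(\mathbb R^N)$ by a fixed extension operator, and we write $z^\rho(x)$ for the mean of $z$ over $B_\rho(x)$.

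The first lemma is a simple case of the classical trace inequalities for measures. We need it with uniform constants.

**LEMMA 6.1.** *Let $\nu$ be any of the measures $\nu_\varepsilon^\pm,\nu^\pm$, and let $z\in W^{1,q}(\mathbb R^N)$. Along $\rho=2^{-j}$, the means $z^\rho$ converge $\nu$-a.e. and in $L^q(\nu)$ to a limit, again denoted by $z$. With $C$ independent of $\nu$,*

$$\|z-z^\rho\|_{L^q(\nu)}\le C\rho^{1-2/q}\|z\|_{W^{1,q}},\qquad\|z\|_{L^q(\nu)}\le C\|z\|_{W^{1,q}} .$$

*Proof.* Poincaré's inequality gives

$$|z^\rho(x)-z^{\rho/2}(x)|^q\le C\rho^{q-N}\int_{B_\rho(x)}|\nabla z|^q\,dx' .$$

Integrating with respect to $\nu$ and using Fubini's theorem, we get

$$\|z^\rho-z^{\rho/2}\|_{L^q(\nu)}\le C\rho^{1-2/q}\|\nabla z\|_{L^q(\mathbb R^N)}.$$

Summation over dyadic $\rho$ proves the claims. □

For $\nu=\nu_\varepsilon^\pm$, the limit coincides a.e. with the usual trace on $\Gamma$; see [8]. For $\nu=\nu^\pm$, it defines $Kh=\gamma z_h$ in (2.3).

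**LEMMA 6.2.** *For $t>0$ and $h\in L^2(\Gamma)$ put*

$$v^\pm(t,h)=t^{-2}\chi_{W\cap\{\pm d>0\}}\,(d+tKh)^\mp .$$

*Then $\|v^\pm(t,h)\|_1\le C\|h\|_2^2$. If $t_k\to0$ and $h_k\rightharpoonup h$ in $L^2(\Gamma)$, then*

$$2v^\pm(t_k,h_k)\,ds\to((Kh)^\mp)^2\,d\nu^\pm\quad\text{weakly*}.$$

*Proof.* By symmetry, we consider only the upper sign. For $d>0$, the number $(d+t\zeta)^-/t$ is the length of the interval $\{\lambda>0:d<t\lambda,\ \zeta<-\lambda\}$. Hence, for $0\le\phi\in C(\Gamma)$,

$$2\int\phi\,v^+(t,h)=\int_0^\infty2\lambda\int_{\{Kh<-\lambda\}}\phi\,d\nu^+_{t\lambda}\,d\lambda . \tag{6.1}$$

By Lemma 6.1, the inner integral is at most $C\|\phi\|_\infty\min(1,(\|h\|_2/\lambda)^q)$. Since $q>2$, this proves the bound. It also provides an integrable majorant in (6.1) along the sequence.

Fix $\lambda>0$ and a bounded Lipschitz function $\vartheta$ on $\mathbb R$. For fixed $\rho$, the means $z_{h_k}^\rho$ converge uniformly on $\Gamma$ to $z_h^\rho$. Therefore

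$$\int_\Gamma\phi\,\vartheta(\gamma z_{h_k}^\rho)\,d\nu^+_{t_k\lambda}\to\int_\Gamma\phi\,\vartheta(\gamma z_h^\rho)\,d\nu^+ .$$

By Lemma 6.1, removing the index $\rho$ changes both sides by $O(\rho^{1-2/q})$, uniformly in $k$. So the image of $\phi\,\nu^+_{t_k\lambda}$ under $Kh_k$ converges weakly to the image of $\phi\,\nu^+$ under $Kh$.

Consequently, the inner integral in (6.1) tends to $\int_{\{Kh<-\lambda\}}\phi\,d\nu^+$ whenever $\nu^+(\{Kh=-\lambda\})=0$. This holds for all but countably many $\lambda$. Dominated convergence and Fubini's theorem finish the proof. □

**LEMMA 6.3.** *Let $|W\cap\{d=0\}|=0$, let $\mathcal M\subset\Lambda$ be nonempty and bounded, and let $h\in\mathcal C$. Then there is a variation in the direction $h$ with $h_k\to h$ in $L^2$, $\|t_kh_k\|_\infty\to0$, and*

$$V_k(\mu)\to Q_\mu(h)+P_\mu(h)\quad\text{uniformly for }\mu\in\mathcal M .$$

*Proof.* Put $D=I+\chi_{\{d<0\}}K$. The set $\{\sigma=0,\ d=0\}$ is null. Hence, for any $\mu\in\Lambda$, a direction $h$ is critical if and only if $Dh\ge0$ on $\{\sigma=0\}$ and $Dh=0$ on $\{\bar H_u^\mu>0\}$.

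**(i)** Suppose first that $h\in\mathcal C$ is bounded and that $w=Dh$ vanishes on $\{0<\sigma<1/n\}$ for some $n$. Then $\sigma+tw\ge0$ for small $t$. Define

$$v_t=v^+(t,h)+v^-(t,h),\qquad h_t=h+tv_t,\qquad e_t=-Kv_t .$$

We have $\|v_t\|_1\le C\|h\|_2^2$ and $\|t^2v_t\|_\infty\le t\|Kh\|_\infty$. Therefore $h_t\to h$ in $L^2$, and $th_t$ and $t^2e_t$ tend to zero uniformly.

The corresponding slacks are

$$\sigma_{1,t}=\sigma_1+th+t^2v_t,\qquad \sigma_{2,t}=\sigma_2+t(h+Kh)+t^2v_t .$$

Their difference is $d_t=d+tKh$, and their minimum is

$$m_t=\sigma+tw+t^2v_t-\chi_{\{d\ge0\}}d_t^--\chi_{\{d<0\}}d_t^+ .$$

On $W$, the last three terms cancel almost everywhere. Outside $W$ we have $2\sigma+|d|\ge\tau$, and there are two cases.

- If $|d|\ge\tau/2$, the last three terms vanish for small $t$.
- Otherwise $\sigma\ge\tau/4$, and $m_t>0$ for small $t$.

Thus $m_t\ge0$ almost everywhere, and $m_t=0$ on $\{\bar H^\mu_u>0\}$ for every $\mu\in\Lambda$. Since $\mu_2=0$ on $\{d>0\}$ and $\mu_1=0$ on $\{d<0\}$, we get

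$$\int(\mu_1\sigma_{1,t}+\mu_2\sigma_{2,t})=\int(\mu_1d_t^-+\mu_2d_t^+)=t^2\int\pi_\mu v_t .$$

By Lemma 3.1(a), the set $\{\pi_\mu:\mu\in\mathcal M\}$ is relatively compact in $C(\Gamma)$. Lemma 6.2 therefore shows that

$$Q_\mu(h_t)+2\int\pi_\mu v_t\to Q_\mu(h)+P_\mu(h)\quad\text{uniformly on }\mathcal M .$$

**(ii)** Let $h\in\mathcal C$ be arbitrary. Lemma 3.4 with $G_n=\Gamma\setminus\{0<\sigma<1/n\}$ provides directions $h^n\to h$ of the type treated in (i). For each $n$, choose $t_n<1/n$ so small that the slacks are nonnegative and all limits in (i) are attained up to $1/n$.

The resulting functions $v_{t_n}$ are bounded in $L^1$ by $C\|h^n\|_2^2$. By Lemma 3.1(b), a subsequence of $e_{t_n}$ converges in $L^1$. The functionals $Q_\mu+P_\mu$, $\mu\in\mathcal M$, are equicontinuous at $h$. So this subsequence is the required variation. □

*Proof of Theorem 2.5.* (i) Let $h\in\mathcal C\setminus\{0\}$. The sets $\Lambda_\alpha$ are defined by conditions affine in $(\mu,\alpha)$, and $Q_\mu(h)+P_\mu(h)$ is affine in $\mu$. We form a convex combination of the given multiplier with an element of some $\Lambda_\alpha$, $\alpha>0$, giving the latter a small weight. This yields $\mu\in\Lambda_{\alpha'}$ with $\alpha'>0$ and $Q_\mu(h)+P_\mu(h)>0$. By Theorem 2.4(i), it suffices to show that

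$$\Theta_{\{\mu\}}(h)\ge Q_\mu(h)+P_\mu(h). \tag{6.2}$$

If (J) is not assumed, this is Lemma 3.3. Under (J), consider a variation and put $\varepsilon_k=\|t_kKh_k\|_\infty+\|t_k^2e_k\|_\infty$, which tends to zero. Where $\pm d>\varepsilon_k$, both $d_k^\mp$ and $(d+t_kKh_k)^\mp$ vanish. Elsewhere they differ by at most $t_k^2|e_k|$. Hence the integral term in (3.6) is at least

$$2\int\pi_\mu\big(v^+(t_k,h_k)+v^-(t_k,h_k)\big)-C\int_{\{0<|d|\le\varepsilon_k\}}|e_k| .$$

The last integral tends to zero, since $e_k$ converges in $L^1$. Now (6.2) follows from Lemma 6.2.

(ii) By Lemma 5.1 and Proposition 5.2, $\Lambda_\delta$ is bounded and nonempty. Apply Lemma 6.3 with $\mathcal M=\Lambda_\delta$. For every $\eta>0$, a tail of the resulting sequence is an $\eta$-variation. Insert it into (5.1) and let $\eta\downarrow0$. This gives (2.5). □

It remains to verify (2.4) in the transversal case. By compactness, $\nabla_\Gamma d\ne0$ on $\{\sigma_1+\sigma_2\le\tau\}$ for small $\tau$. For all but countably many such $\tau$, the set $\{d=0,\ \sigma_1+\sigma_2=\tau\}$ is $\mathcal H^{N-2}$-null. Fix such a $\tau$, and use $d$ as a local coordinate in finitely many charts. This shows that $W\cap\{d=0\}$ is null, that the bound in (J)(b) holds, and that

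$$\nu^+=\nu^-=\chi_{W\cap\{d=0\}}\,|\nabla_\Gamma d|^{-1}\,\mathcal H^{N-2}.$$

The continuous function $\bar H_u^\mu$ vanishes on the open set $\{\sigma>0\}$. So (2.3) reduces to (2.4).

## 7. Consequences and an example

We first recover the main theorem of [18], without its assumptions (R) and $\gamma\ge0$.

**COROLLARY 7.1.** *Let $\mu\in\Lambda$ and $\delta,\delta_1,\delta_2>0$. Put $A_1=\{\mu_1\ge\delta_1\}$ and $A_2=\{\mu_2\ge\delta_2\}\setminus A_1$. Suppose that $Q_\mu(h)\ge\delta\|h\|_2^2$ for all $h\in L^\infty(\Gamma)$ with $\ell_ih=0$ on $A_i$, $i=1,2$. Then quadratic growth holds in an $L^\infty$-neighborhood of $\bar u$.*

*Proof.* Put $D=I+\chi_{A_2}K$. The hypothesis concerns the bounded $h$ with $Dh=0$ on $A_1\cup A_2$. By Lemma 3.4, it extends to all such $h\in L^2$, and these include $\mathcal C$.

Let $G\subset\Gamma\setminus(A_1\cup A_2)$ have positive measure. Since $\operatorname{ran}D$ has finite codimension, it contains an orthonormal sequence $w_n$ vanishing outside $G$. The solutions $h_n$ of $Dh_n=w_n$ with minimal norm converge weakly to zero. Hence $h_n-w_n\to0$ strongly, and

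$$\int_G\bar H^\mu_{uu}w_n^2=Q_\mu(h_n)+o(1)\ge\delta+o(1).$$

As $G$ was arbitrary, $\bar H_{uu}^\mu\ge\delta$ a.e. outside $A_1\cup A_2$.

For $w\ge d^-$ we have $\bar H_u^\mu(w-\bar u)\ge0$. On $A_1\cup A_2$, this product is at least $\min(\delta_1,\delta_2)|w-\bar u|$. Taylor's formula now gives $\mu\in\Lambda_{\delta/4}$ for small $R$. Theorem 2.5(i) applies. □

The explicit condition also determines the best growth constant.

**COROLLARY 7.2.** *Assume (S), (J), and $|W\cap\{d=0\}|=0$. The supremum of all $\delta>0$ with (QG$_\delta$) equals the supremum of all $\delta>0$ for which $\Lambda_\delta\ne\emptyset$ and (2.5) holds. Here $\sup\emptyset=0$.*

*Proof.* One inequality is Theorem 2.5(ii). For the other, let $\delta$ belong to the second set and let $0<\delta'<\delta$. Replace $g$ by $g-\delta'|u-\bar u(x)|^2$. This leaves $\Lambda$, $\mathcal C$, and $P_\mu$ unchanged. It turns $\Lambda_\delta$ into $\Lambda_{\delta-\delta'}$ and lowers $Q_\mu(h)$ by $2\delta'\|h\|_2^2$. Theorem 2.5(i) for the modified problem gives (QG$_{\delta'}$) for the original one. □

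Finally, we show that the junction term is indispensable, even for a linear state equation and a quadratic objective.

**EXAMPLE 7.3.** Let $\Omega$ be the unit disc in $\mathbb R^2$, and let $A$ be the negative Laplacian. Take $b=u$, $\gamma=1$, $f=0$, and

$$\bar u=x_1^-,\qquad\bar y=T\bar u,\qquad c=\bar y-x_1 .$$

Then $d=x_1$ and $\sigma=0$. The active sets are two half circles, which meet transversally at $(0,\pm1)$. With parameters $\beta,\lambda>0$, put

$$\mu_1=\lambda x_2^+\chi_{\{x_1>0\}},\qquad\mu_2=\lambda x_2^+\chi_{\{x_1<0\}},$$

$$g=\tfrac12(u-\bar u)^2-\tfrac\beta2(y-\bar y)^2+(\lambda x_2^++T\mu_2)(u-\bar u).$$

Conditions (S) and (J) hold, and so does (R) of [18]. We have $p_\mu=-T\mu_2$ and

$$\Delta H^\mu(w)=\lambda x_2^+(w-\bar u)+\tfrac12(w-\bar u)^2 .$$

Hence $\mu\in\Lambda_{1/2}$ for every $R$. The multiplier is unique, because the difference $p$ of two adjoint states solves $Ap+p=0$, $\partial_np+\chi_{\{x_1<0\}}p=0$.

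The critical directions are $h=w-\chi_{\{x_1<0\}}z$, where $0\le w\in L^2(\Gamma)$, $w=0$ on $\{x_2>0\}$, and $z=z_h$ solves

$$Az+z=0,\qquad\partial_nz+\chi_{\{x_1<0\}}z=w .$$

In particular, $\mathcal C$ does not depend on $\beta$ or $\lambda$. By (2.4),

$$Q_\mu(h)=\|h\|_2^2-\beta\|z_h\|_2^2,\qquad P_\mu(h)=\lambda z_h(0,1)^2 .$$

Fix a bounded $h^*\in\mathcal C\setminus\{0\}$, and choose $\beta$ so large that $Q_\mu(h^*)<0$.

Every $h\in\mathcal C\setminus\{0\}$ satisfies $z_h(0,1)>0$. Indeed, $z_h\ge z'\ge0$, where $Az'+z'=0$ and $\partial_nz'+z'=w$. The function $z'$ is positive in $\Omega$ and smooth near $(0,1)$, where $w$ vanishes. If $z'(0,1)=0$, then $\partial_nz'(0,1)=0$, contrary to Hopf's lemma.

We claim that $Q_\mu+P_\mu>0$ on $\mathcal C\setminus\{0\}$ for some $\lambda$. Otherwise there are $h_n\in\mathcal C$ with $\|h_n\|_2=1$ and

$$1+n\,z_{h_n}(0,1)^2\le\beta\|z_{h_n}\|_2^2 .$$

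By Lemma 3.1(a), a weak accumulation point $h\in\mathcal C$ satisfies $\beta\|z_h\|_2^2\ge1$ and $z_h(0,1)=0$. This is impossible.

For such a $\lambda$, Theorem 2.5(i) shows that $\bar u$ has quadratic growth for every $R$. Nevertheless, the Hessian of the Lagrangian at the unique multiplier is negative in the critical direction $h^*$. This direction lies in the critical subspace of [18] for all $\delta_1,\delta_2$, so the sufficient condition of [18] fails for every choice of its parameters.
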